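\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\wm}{w_{\min}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Small Sets Suffice: A Short Proof that Simulated Tempering\\ Langevin Monte Carlo Samples Mixtures of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ge, Lee and Risteski showed that simulated tempering, combined with Langevin Monte Carlo, samples a mixture of gaussians of equal variance in polynomial time, using only queries to the log-density and its gradient. Their proof and its later simplifications break the Markov chain into pieces, one for each mode and temperature, and then study a second chain that moves among the pieces.

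We prove the same theorem, for the same algorithm, without decomposing the chain. The proof rests on one observation: simulated tempering has large conductance if the hottest chain mixes, neighboring temperatures overlap, and \emph{small} sets expand at every temperature. To see this, take any cut and look at the first temperature at which it is not small. For a mixture of gaussians, small sets expand by the gaussian Poincar\'e inequality. We include the discretization error, the estimation of the partition functions, and the extension to perturbed mixtures.
\end{abstract}

\section{Introduction}

A basic task in Bayesian inference is to draw a sample from a density $p\propto e^{-f}$ when $f$ and $\nabla f$ can be evaluated but the normalizing constant is unknown. If $f$ is convex, Langevin Monte Carlo does this efficiently. If $p$ has several distant modes, the same chain can stay near one of them for an exponentially long time. Simulated tempering \cite{MP92} is a standard remedy. It lets the chain visit flattened versions of $p$, where crossing between modes is easy.

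Ge, Lee and Risteski \cite{GLR17} proved that this remedy works for mixtures of gaussians. The purpose of this paper is to give a short proof of their theorem.

\subsection{Our results}

Let $w_1,\dots,w_n>0$ sum to $1$, let $\wm=\min_i w_i$, and let $\mu_1,\dots,\mu_n\in\R^d$ have norm at most $D$. The target is $p\propto e^{-f}$, where
\begin{equation}\label{eq:f}
f(x)=-\ln\sum_{i=1}^n w_i\exp\Big(-\frac{\|x-\mu_i\|^2}{2\sigma^2}\Big).
\end{equation}
The algorithm may query $f$ and $\nabla f$. It is not told the centers or the individual weights.

\begin{thm}[\cite{GLR17}, informal; see Theorem~\ref{thm:main}]
Simulated tempering Langevin Monte Carlo samples from $p$, up to error $\ep$ in total variation, in time polynomial in $1/\wm$, $D/\sigma$, $d$ and $1/\ep$.
\end{thm}

Our contribution is the proof. Its new step is the following criterion, which holds for any family of reversible chains and follows in a few lines from the definition of conductance.

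\begin{thm}[informal; see Theorem~\ref{thm:cond}]
Consider simulated tempering with $L$ levels of comparable probability, in which each density is at most twice the preceding one. Suppose that sets of measure at most $\alpha$ have conductance at least $\kappa$ at every level, and that the same holds up to measure $1/2$ at the hottest level. Then the tempering chain has conductance $\Omega\big(\frac{\alpha}{L}\min\{\kappa,\frac1L\}\big)$.
\end{thm}

The paper \cite{GLR17} also treats functions that are only close to \eqref{eq:f}. We prove that version in Appendix~\ref{app:perturb}. We use no result of \cite{GLR17} or of its successors, only the classical facts recalled in Section~\ref{sec:prelim}.

\subsection{Prior work}

\paragraph{Proofs by decomposition.}
The usual way to analyze tempering is to partition the state space and apply the decomposition theorem of Madras and Randall \cite{MR02}, as Woodard, Schmidler and Huber do \cite{WSH09}. The proof in \cite{GLR17} is of this kind. It obtains the partitions from a spectral clustering theorem for finite graphs \cite{OT14}, which it transfers to $\R^d$ by truncating and discretizing space.

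Ge, Lee and Risteski later gave a simpler proof \cite{GLR18}, which replaces the cells of a partition by the components of the mixture and also covers translates of a strongly log-concave density. That proof changes the algorithm so that temperature moves occur at random times. It then proves a decomposition theorem for mixtures, bounds the gap of a projected chain on (temperature, component) pairs by canonical paths, and compares an idealized tempering process with the real one. Garg, Balasubramanian and Zhou \cite{GBZ25} carry this method to discrete time. Zhou \cite{Zho25} streamlines it for Metropolis kernels, using two auxiliary chains, a decomposition theorem and a projected chain. Qin \cite{Qin26} gives a recent general treatment of mixture decompositions.

The proof below needs no partition, decomposition theorem, projected chain or comparison with an idealized mixture chain. It never matches a mode at one temperature with a mode at another. We aim for simplicity and do not claim the best known exponents; in particular, we lose a square in Cheeger's inequality.

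\paragraph{Other approaches.}
Closest to our hypotheses is the work of Lee and Santana-Gijzen \cite{LS24} on a different algorithm, sequential Monte Carlo. They too assume a bounded ratio between successive densities and need no correspondence between modes. Their proof uses variance decay and hypercontractivity for mixtures. Rudzis \cite{Rud26} bounds the gap of parallel tempering without partitions, by a recursion whose resulting bound loses a factor of at least two per level.

\paragraph{What is borrowed.}
The fact that small sets expand at each temperature already appears in \cite[Section 6.3]{GLR17}, where it is used to show that the spectral clusters are not too small. Our observation, which to our knowledge is new, is that this fact makes the clusters unnecessary. Among the supporting lemmas, Lemma~\ref{lem:cover} is a variant of \cite[Lemma 6.2]{GLR17}, Lemma~\ref{lem:defect} is close to the variance estimates of \cite{LS24}, and Lemma~\ref{lem:nash} is an argument going back to Nash \cite{Nas58}. Section~\ref{sec:top} combines the Holley--Stroock argument \cite{HS87} with a known Hessian computation (see \cite{BGMZ18}). As in \cite{GLR17}, the discretization follows Dalalyan's use of Girsanov's theorem \cite{Dal17}, and the partition functions are handled by the standard product estimator.

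\section{Preliminaries}\label{sec:prelim}

We identify a distribution with its density, so $\|p-q\|_1$ is twice the total variation distance. We use Hoeffding's inequality, Pinsker's inequality $\|p-q\|_1^2\le2\KL(p\|q)$, and the convexity and chain rule of $\KL$.

\subsection{Markov chains}

Let $P$ be a Markov kernel that is reversible with respect to $\pi$. The \emph{flow} out of a set $S$ and the \emph{conductance} of $P$ are
\[
Q(S)=\int_S P(z,S^c)\,\pi(dz),\qquad
\Phi=\inf_{0<\pi(S)<1}\frac{Q(S)}{\min\{\pi(S),\pi(S^c)\}}.
\]
Reversibility gives $Q(S)=Q(S^c)$.

\begin{fact}[Cheeger's inequality \cite{LS88}]\label{f:cheeger}
The spectral gap of $P$ is at least $\Phi^2/8$. Hence, if the spectrum of $P$ on $L^2(\pi)$ lies in $[-\frac12,1]$, every initial distribution $q$ satisfies
\[
\|qP^t-\pi\|_1\le \|q/\pi\|_{L^2(\pi)}\,e^{-\Phi^2t/8}.
\]
\end{fact}

\subsection{Overview of Langevin dynamics}

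For $0<\beta\le1$ put $Z(\beta)=\int e^{-\beta f}$, $p_\beta=e^{-\beta f}/Z(\beta)$ and $\cE_\beta(u)=\int\|\nabla u\|^2p_\beta$. Test functions $u$ are understood to lie in $L^2(p_\beta)$ and to have $\cE_\beta(u)<\infty$. The Langevin diffusion
\[
dX_s=-\beta\nabla f(X_s)\,ds+\sqrt2\,dW_s
\]
is reversible with respect to $p_\beta$. Its semigroup $(U_s)_{s\ge0}$ is self-adjoint and strongly continuous on $L^2(p_\beta)$, and $\frac{d}{ds}\int(U_sg)^2p_\beta=-2\cE_\beta(U_sg)$ for all $g\in L^2(p_\beta)$ and $s>0$ \cite{BGL14}.

\begin{fact}[Poincar\'e inequality \cite{BE85,BGL14}]\label{f:be}
Let $\nu>0$ be smooth, with $-\nabla^2\ln\nu\succeq\rho I$ for some $\rho>0$. Then $\min_{c\in\R}\int(u-c)^2\nu\le\rho^{-1}\int\|\nabla u\|^2\nu$. In particular this holds for $N(\mu,I/\beta)$ with $\rho=\beta$.
\end{fact}

\begin{fact}[Girsanov's formula; see {\cite[Section 3.5]{KS91}} and \cite{Dal17}]\label{f:girsanov}
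Let $dX_s=b_s(X)\,ds+\sqrt2\,dW_s$ and $dX'_s=b'_s(X')\,ds+\sqrt2\,dW_s$ start at the same point. Suppose that each drift depends only on the path up to time $s$, and grows at most linearly in the supremum norm of that path. Then the laws of the paths on $[0,T]$ satisfy
\[
\KL(X\|X')=\frac14\int_0^T\E\|b_s(X)-b'_s(X)\|^2\,ds.
\]
\end{fact}

\subsection{Overview of simulated tempering}

\begin{df}\label{df:st}
Let $P_1,\dots,P_\ell$ be kernels on $\Omega$, reversible with respect to densities $\pi_1,\dots,\pi_\ell$, and let $r_1,\dots,r_\ell>0$ sum to $1$. From a state $(x,k)\in\Omega\times[\ell]$, the \emph{tempering chain} $P$ makes one of two moves, each with probability $\frac12$.
\begin{enumerate}
\item It updates $x$ by $P_k$ and leaves $k$ unchanged.
\item It picks $k'\in[\ell]$ uniformly and moves to $(x,k')$ with probability $\min\big\{1,\frac{r_{k'}\pi_{k'}(x)}{r_k\pi_k(x)}\big\}$.
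\end{enumerate}
\end{df}

Both moves, and hence $P$, are reversible with respect to $\pi(x,k)=r_k\pi_k(x)$.

\section{The algorithm}

We may assume that $\sigma=1$ and $D\ge1$. Indeed, the substitution $x=\sigma y$ reduces the general case to this one, with $\max\{1,D/\sigma\}$ in place of $D$. In the original units, $T$, $\eta$ and the initial variance below are multiplied by $\sigma^2$. The following two procedures are those of \cite{GLR17}.

\paragraph{Algorithm 1 (one sample at level $\ell$).}
The input is $\beta_1,\dots,\beta_\ell$ and estimates $\widehat Z_1,\dots,\widehat Z_\ell$.
\begin{enumerate}
\item Draw $x\sim N(0,I/\beta_1)$ and set $k=1$.
\item Do the following $t$ times, choosing between (a) and (b) by a fair coin.
\begin{enumerate}
\item Apply $T/\eta$ updates $x\leftarrow x-\eta\beta_k\nabla f(x)+\sqrt{2\eta}\,\xi$, with independent $\xi\sim N(0,I)$.
\item Pick $k'\in[\ell]$ uniformly and set $k\leftarrow k'$ with probability
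$\min\Big\{1,\frac{e^{-\beta_{k'}f(x)}/\widehat Z_{k'}}{e^{-\beta_kf(x)}/\widehat Z_k}\Big\}$.
\end{enumerate}
\item Output $x$ if $k=\ell$. Otherwise start a new attempt from step 1.
\end{enumerate}

\paragraph{Algorithm 2 (main algorithm).}
Set $\widehat Z_1=1$. In stage $\ell=1,\dots,L-1$, obtain $x_1,\dots,x_m$ from independent calls to Algorithm 1 at level $\ell$, and set
\[
\widehat Z_{\ell+1}=\widehat Z_\ell\cdot\frac1m\sum_{j=1}^m e^{-(\beta_{\ell+1}-\beta_\ell)f(x_j)}.
\]
Then output the result of one call at level $L$.

\paragraph{Parameters.}
Fix $\ep\in(0,1)$, any $T>0$, and any ladder $0<\beta_1<\dots<\beta_L=1$ with
\begin{equation}\label{eq:ladder}
\beta_1\le\frac1{2D^2},\qquad \frac{\beta_{k+1}}{\beta_k}\le1+\frac1{d+4\log_2n}.
\end{equation}
Define
\[
\kappa=\frac{1-e^{-\beta_1T/(2n)}}2,\qquad
\phi=\frac{\wm}{24nL}\min\Big\{\kappa,\frac1L\Big\},\qquad
M=\sqrt{\frac{6L}{\wm}},\qquad
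\delta=\frac{\ep}{48L^2}.
\]
Choose integers $t,m$ and a step size $\eta\le1$, with $T/\eta$ an integer, such that
\begin{equation}\label{eq:params}
t\ge\frac8{\phi^2}\ln\frac{2M}\delta,\qquad
\eta\le\frac{\delta^2}{6M^2D^4d\,tT},\qquad
m\ge32L^2\ln\frac{32L}\ep.
\end{equation}

\begin{thm}[Main theorem]\label{thm:main}
Let $f$ be given by \eqref{eq:f}, and let the parameters satisfy \eqref{eq:ladder} and \eqref{eq:params}. Then the output of Algorithm 2 has a law $p'$ with $\|p-p'\|_1\le\ep$. This remains true if the algorithm is stopped, with arbitrary output, as soon as one call has failed $R=\lceil4L\ln(16Lm/\ep)\rceil$ attempts. It then makes $O(LmR\,tT/\eta)$ queries, with $O(d)$ further operations per query.
\end{thm}

For example, take $\beta_1=1/(2D^2)$, a geometric ladder with $L=O((d+\ln n)\ln(2D))$ levels, and $T=4nD^2$, so that $\kappa>\frac14$. Take $t,\eta,m$ within constant factors of the bounds \eqref{eq:params}. Since $n\le1/\wm$, the running time is polynomial in $1/\wm$, $D/\sigma$, $d$ and $1/\ep$. This is the assertion of \cite[Theorem 3.1]{GLR17}.

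\begin{rem}
The evenly spaced ladder allowed in \cite{GLR17} also satisfies \eqref{eq:ladder}, for suitable constants. When $\kappa>\frac14$, our bound on the spectral gap is $\Omega(\wm^2/(n^2L^4))$, which is at least as large as the one obtained there. Our step size is polynomially smaller than the one printed there. Among other things, it accounts for the square in Pinsker's inequality and for the Lipschitz constant of $\nabla f$, which can be of order $D^2$.
\end{rem}

\section{Overview of proof}

Suppose that $S\subseteq\R^d\times[L]$ has almost no flow leaving it. The hottest chain mixes, so the slice of $S$ at level $1$ is nearly empty or nearly everything. After passing to the complement, it is nearly empty. Now lower the temperature one level at a time. Neighboring slices nearly coincide, since otherwise temperature moves would leave $S$. So a nearly empty slice is followed by a small one. But small sets expand, so a small slice with almost no outgoing flow is again nearly empty. Thus $S$ is nearly empty at every level, and there is no bottleneck. Errors do not accumulate along the ladder, because expansion removes them at each level.

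Section~\ref{sec:cond} makes this precise. Sections~\ref{sec:small} and~\ref{sec:top} verify the hypotheses when the chain at each level is the exact diffusion run for time $T$. Section~\ref{sec:disc} replaces the diffusion by its discretization. There we compute the error for the stationary chain and transfer it by Cauchy--Schwarz, so that no moments need to be tracked along the run. Section~\ref{sec:final} handles the partition functions and concludes.

\section{Conductance of simulated tempering}\label{sec:cond}

\begin{thm}\label{thm:cond}
In Definition~\ref{df:st}, let $Q_k$ be the flow of $P_k$ and let $r=\min_kr_k$. Suppose that $\alpha,\kappa\in(0,1]$ satisfy the following.
\begin{enumerate}
\item[(i)] Small sets expand: for every $k$, $Q_k(A)\ge\kappa\,\pi_k(A)$ whenever $\pi_k(A)\le\alpha$.
\item[(ii)] Neighbors overlap: $\pi_k\le2\pi_{k-1}$ for $2\le k\le\ell$.
\item[(iii)] The first level mixes: $Q_1(A)\ge\kappa\,\pi_1(A)$ whenever $\pi_1(A)\le\frac12$.
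\end{enumerate}
Then the tempering chain has conductance $\Phi\ge\frac{r\alpha}4\min\{\kappa,\frac1\ell\}$.
\end{thm}

\begin{proof}
Let $S\subseteq\Omega\times[\ell]$ have slices $S_k=\{x:(x,k)\in S\}$. Replacing $S$ by $S^c$ if necessary, assume $\pi_1(S_1)\le\frac12$.

If $\pi_k(S_k)\le\alpha$ for all $k\ge2$, then every slice expands by (i) or (iii), and
\[
Q(S)\ge\frac12\sum_kr_kQ_k(S_k)\ge\frac\kappa2\,\pi(S).
\]

Otherwise, let $k\ge2$ be the least index with $\pi_k(S_k)>\alpha$. Then $S_{k-1}$ expands, again by (i) or (iii). Count only the moves within level $k-1$ and the moves from level $k$ to level $k-1$. By (ii),
\begin{align*}
Q(S)&\ge\frac{r\kappa}2\,\pi_{k-1}(S_{k-1})+\frac r{2\ell}\int_{S_k\setminus S_{k-1}}\min\{\pi_k,\pi_{k-1}\}\\
&\ge\frac{r\kappa}4\,\pi_k(S_{k-1})+\frac r{4\ell}\,\pi_k(S_k\setminus S_{k-1})
\;\ge\;\frac{r\alpha}4\min\Big\{\kappa,\frac1\ell\Big\}.\qedhere
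\end{align*}
\end{proof}

\section{Expansion and overlap at every temperature}\label{sec:small}

\subsection{Covering the tempered density by gaussians}

The density $p_\beta$ need not be a mixture of gaussians, but it is within a factor $n$ of one.

\begin{lem}\label{lem:cover}
Let $0<\beta\le1$ and let $\gamma_i$ be the density of $N(\mu_i,I/\beta)$. There is a positive combination $\nu=\sum_ic_i\gamma_i$ such that
\[
\text{(a) }\ p_\beta\le\nu\le np_\beta,\qquad
\text{(b) }\ \gamma_i\le\frac{p_\beta}{\wm}\ \text{ for all }i,\qquad
\text{(c) }\ \frac1n\le\frac{Z(\beta)}{(2\pi/\beta)^{d/2}}\le n.
\]
\end{lem}

\begin{proof}
For $y_i\ge0$ we have $\max_iy_i^\beta\le(\sum_iy_i)^\beta\le\sum_iy_i^\beta$. Take $y_i=w_ie^{-\|x-\mu_i\|^2/2}$ and divide by $Z(\beta)$ to get
\begin{equation}\label{eq:sandwich}
\max_ic_i\gamma_i\le p_\beta\le\sum_ic_i\gamma_i,\qquad\text{where }c_i=w_i^\beta\,\frac{(2\pi/\beta)^{d/2}}{Z(\beta)}.
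\end{equation}
This gives (a), and integrating (a) gives $1\le\sum_ic_i\le n$. Since also $1\le\sum_iw_i^\beta\le n$, we get (c). Finally,
\[
\frac1{c_i}\le\sum_j\frac{c_j}{c_i}\le\sum_j\Big(\frac{w_j}{\wm}\Big)^\beta\le\sum_j\frac{w_j}{\wm}=\frac1{\wm},
\]
so (b) follows from the first inequality in \eqref{eq:sandwich}.
\end{proof}

\subsection{Small sets expand}

Adding up the Poincar\'e inequalities of the $\gamma_i$ gives a Poincar\'e inequality for $p_\beta$, except that the squared mean carries a large coefficient.

\begin{lem}\label{lem:defect}
For $0<\beta\le1$ and $u\ge0$,
\[
\int u^2p_\beta\le\frac n\beta\,\cE_\beta(u)+\frac n{\wm}\Big(\int up_\beta\Big)^2.
\]
\end{lem}

\begin{proof}
Use $p_\beta\le\nu$ and Fact~\ref{f:be} for each $\gamma_i$, and then Lemma~\ref{lem:cover}(b):
\[
\int u^2p_\beta\le\sum_ic_i\bigg[\frac1\beta\int\|\nabla u\|^2\gamma_i+\Big(\int u\gamma_i\Big)^2\bigg]
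\le\frac1\beta\int\|\nabla u\|^2\nu+\frac1{\wm}\int up_\beta\int u\nu.
\]
Now use $\nu\le np_\beta$.
\end{proof}

For a small set the squared mean is negligible, so the large coefficient does no harm.

\begin{lem}\label{lem:nash}
Suppose that $\int u^2p_\beta\le C\cE_\beta(u)+K(\int up_\beta)^2$ for all $u\ge0$. If $p_\beta(A)\le\frac1{2K}$, then the flow of $U_T$ out of $A$ is at least $\frac12(1-e^{-T/C})\,p_\beta(A)$.
\end{lem}

\begin{proof}
Let $a=p_\beta(A)$ and $y(s)=\int(U_s\one_A)^2p_\beta$. The function $U_s\one_A$ is nonnegative and has mean $a$, so
\[
y'(s)=-2\cE_\beta(U_s\one_A)\le-\frac2C\big(y(s)-Ka^2\big).
\]
Since $y(0)=a$, this gives $y(T/2)-Ka^2\le e^{-T/C}(a-Ka^2)$. By self-adjointness, the flow out of $A$ is
\[
a-\int\one_A\,(U_T\one_A)\,p_\beta=a-y(T/2)\ge(1-e^{-T/C})\,a\,(1-Ka).\qedhere
\]
\end{proof}

\subsection{Neighboring temperatures overlap}

\begin{lem}\label{lem:overlap}
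If $\beta<\beta'$ are neighbors in a ladder satisfying \eqref{eq:ladder}, then $Z(\beta')\ge\frac12Z(\beta)$ and $p_{\beta'}\le2p_\beta$.
\end{lem}

\begin{proof}
By H\"older's inequality, $\log Z$ is convex. Compare its slopes on $[\beta/2,\beta]$ and $[\beta,\beta']$, and note that $Z(\beta/2)/Z(\beta)\le2^{d/2}n^2$ by Lemma~\ref{lem:cover}(c). This gives
\[
\log_2\frac{Z(\beta)}{Z(\beta')}\le\frac{\beta'-\beta}{\beta/2}\log_2\frac{Z(\beta/2)}{Z(\beta)}\le\Big(\frac{\beta'}\beta-1\Big)(d+4\log_2n)\le1.
\]
Since $f\ge0$, we also have $p_{\beta'}/p_\beta=e^{-(\beta'-\beta)f}Z(\beta)/Z(\beta')\le2$.
\end{proof}

\section{Mixing at the highest temperature}\label{sec:top}

Let $\nu=\sum_ic_i\gamma_i$ be any positive combination of the densities $N(\mu_i,I/\beta)$. Differentiating twice gives $-\nabla^2\ln\nu(x)=\beta I-\beta^2\Sigma_x$, where $\Sigma_x$ is the covariance of $\mu_i$ when $i$ is drawn with probability proportional to $c_i\gamma_i(x)$. Since $0\preceq\Sigma_x\preceq D^2I$,
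\begin{equation}\label{eq:hess}
(\beta-\beta^2D^2)I\preceq-\nabla^2\ln\nu\preceq\beta I.
\end{equation}

\begin{lem}\label{lem:top}
If $\beta\le1/(2D^2)$, then $\int u^2p_\beta\le\frac{2n}\beta\cE_\beta(u)+(\int up_\beta)^2$ for all $u$.
\end{lem}

\begin{proof}
By \eqref{eq:hess}, Fact~\ref{f:be} applies with $\rho=\beta/2$ to the function $\nu$ of Lemma~\ref{lem:cover}. Hence
\[
\Var_{p_\beta}(u)=\min_c\int(u-c)^2p_\beta\le\min_c\int(u-c)^2\nu\le\frac2\beta\int\|\nabla u\|^2\nu\le\frac{2n}\beta\cE_\beta(u).\qedhere
\]
\end{proof}

\section{Discretizing the diffusion}\label{sec:disc}

Fix an input to Algorithm 1, and let $\widehat P$ be the kernel of one iteration of its step 2. Let $P$ be the same kernel with move (a) replaced by the exact diffusion, run for time $T$. Then $P$ is the tempering chain of Definition~\ref{df:st} with
\[
\pi_k=p_{\beta_k},\qquad P_k=U_T\ \text{ at }\beta=\beta_k,\qquad r_k\propto Z(\beta_k)/\widehat Z_k.
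\]
We measure the effect of freezing the drift by
\[
\omega=\sup_{0<\beta\le1}\ \sup_{0\le s\le\eta}\ \E\|\nabla f(X_s)-\nabla f(X_0)\|^2,
\]
where $X$ is the diffusion at inverse temperature $\beta$ started from $X_0\sim p_\beta$.

\begin{lem}\label{lem:omega}
If $\eta\le1$, then $\omega\le6D^4d\eta$.
\end{lem}

\begin{proof}
By \eqref{eq:hess} with $\beta=1$, the map $\nabla f$ is $D^2$-Lipschitz and $\tr\nabla^2f\le d$. Integration by parts gives $\int\|\beta\nabla f\|^2p_\beta=\beta\int(\tr\nabla^2f)\,p_\beta\le d$. Since $X$ is stationary and $X_s-X_0=-\int_0^s\beta\nabla f(X_v)\,dv+\sqrt2\,W_s$, we get $\E\|X_s-X_0\|^2\le2s^2d+4sd\le6d\eta$.
\end{proof}

\begin{lem}\label{lem:disc}
For every initial distribution $q$, we have $\|qP^t-q\widehat P^t\|_1\le\frac12\|q/\pi\|_{L^2(\pi)}\sqrt{tT\omega}$.
\end{lem}

\begin{proof}
Let $\cK_t(z)=\KL(P^t(z,\cdot)\,\|\,\widehat P^t(z,\cdot))$. Move (a) returns the value at time $T$ of the process with drift $-\beta_k\nabla f(X_{\eta\lfloor s/\eta\rfloor})$. By Fact~\ref{f:girsanov} and stationarity, the divergence of the exact move from this one, averaged over a starting point drawn from $\pi_k$, is at most $T\omega/4$. Move (b) is the same in both chains, so convexity gives $\int\cK_1\,d\pi\le T\omega/8$.

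The chain rule gives $\cK_t\le\sum_{j=0}^{t-1}P^j\cK_1$. As $\pi P=\pi$, it follows that $\int\cK_t\,d\pi\le tT\omega/8$. By Pinsker's inequality and Cauchy--Schwarz,
\[
\|qP^t-q\widehat P^t\|_1\le\int\sqrt{2\cK_t}\;dq\le\|q/\pi\|_{L^2(\pi)}\Big(2\int\cK_t\,d\pi\Big)^{1/2}.\qedhere
\]
\end{proof}

\section{Proof of main theorem}\label{sec:final}

We first analyze a single call whose partition function estimates are roughly correct.

\begin{lem}\label{lem:call}
Suppose that Algorithm 1 is called at level $\ell\le L$ with parameters satisfying \eqref{eq:ladder} and \eqref{eq:params}, and that $r_k\ge\frac1{3L}$ for all $k\le\ell$. Then each attempt succeeds with probability at least $\frac1{4L}$, and the law of the output is within $\frac\ep{8L}$ of $p_{\beta_\ell}$ in $L^1$.
\end{lem}

\begin{proof}
\emph{Conductance.} We check the hypotheses of Theorem~\ref{thm:cond} with $\alpha=\wm/(2n)$. Put $C=2n/\beta_1$, so that $\kappa=\frac12(1-e^{-T/C})$. Hypothesis (i) follows from Lemmas~\ref{lem:defect} and~\ref{lem:nash} with $K=n/\wm$. Hypothesis (ii) is Lemma~\ref{lem:overlap}. Hypothesis (iii) follows from Lemmas~\ref{lem:top} and~\ref{lem:nash} with $K=1$. So $P$ has conductance at least $\phi$. Its first move is positive semidefinite because $U_T=U_{T/2}^2$, so its spectrum lies in $[-\frac12,1]$.

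\emph{Convergence.} Let $q$ be the initial distribution, and let $\gamma_0$ be the density of $N(0,I/\beta_1)$. By Lemma~\ref{lem:cover}(b) at $\beta=\beta_1$,
\[
\|q/\pi\|_{L^2(\pi)}^2=\int\frac{\gamma_0^2}{r_1p_{\beta_1}}\le\frac{3L}{\wm}\int\frac{\gamma_0^2}{\gamma_1}=\frac{3L}{\wm}\,e^{\beta_1\|\mu_1\|^2}\le M^2.
\]
Fact~\ref{f:cheeger}, Lemmas~\ref{lem:omega} and~\ref{lem:disc}, and \eqref{eq:params} now give
\begin{equation}\label{eq:joint}
\|q\widehat P^t-\pi\|_1\le Me^{-\phi^2t/8}+\tfrac12M\sqrt{tT\omega}\le\delta.
\end{equation}

\emph{Conditioning on the last level.} Let $g$ be the restriction of $q\widehat P^t$ to level $\ell$. Its mass $\theta$ is the probability that an attempt succeeds, and the output has law $g/\theta$. By \eqref{eq:joint}, $\|g-r_\ell\pi_\ell\|_1\le\delta$ and $|\theta-r_\ell|\le\delta$. Therefore $\theta\ge\frac1{4L}$ and
\[
\Big\|\frac g\theta-\pi_\ell\Big\|_1\le\Big\|\frac g\theta-\frac g{r_\ell}\Big\|_1+\Big\|\frac g{r_\ell}-\pi_\ell\Big\|_1\le\frac{2\delta}{r_\ell}\le\frac\ep{8L}.\qedhere
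\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call stage $\ell$ \emph{accurate} if $\widehat Z_{\ell+1}/\widehat Z_\ell$ is within a factor $e^{1/L}$ of $\rho_\ell=Z(\beta_{\ell+1})/Z(\beta_\ell)$. Condition on the stages before $\ell$, and suppose that they are all accurate. Then $r_1,\dots,r_\ell$ are within a factor $e$ of one another. Each is therefore at least $\frac1{3L}$, and Lemma~\ref{lem:call} applies to the calls at level $\ell$.

For $\ell<L$, the function $e^{-(\beta_{\ell+1}-\beta_\ell)f}$ takes values in $[0,1]$ and has mean $\rho_\ell$ under $p_{\beta_\ell}$. Its mean under the output law of Algorithm 1 is thus within $\frac1{8L}$ of $\rho_\ell$. By Hoeffding's inequality, the average of $m$ samples is within a further $\frac1{8L}$, except with probability $2e^{-m/(32L^2)}\le\frac\ep{16L}$. Since $\rho_\ell\ge\frac12$ by Lemma~\ref{lem:overlap}, the relative error is then at most $\frac1{2L}$, and stage $\ell$ is accurate.

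So all stages are accurate except with probability $\ep/16$. Applying Lemma~\ref{lem:call} to the final call gives $\|p-p'\|_1\le\frac\ep{8L}+\frac\ep8\le\frac\ep4$.

There are at most $Lm$ calls. A call that follows accurate stages fails $R$ attempts with probability at most $e^{-R/(4L)}\le\frac\ep{16Lm}$. So the stopping rule is triggered with probability at most $\frac\ep{16}+\frac\ep{16}$, and it changes the output law by at most $\ep/4$ in $L^1$. Each attempt makes at most $tT/\eta$ queries, which gives the stated cost.
\end{proof}

\appendix

\section{Perturbation tolerance}\label{app:perturb}

Let $\tilde f$ now denote the function in \eqref{eq:f}, and let $f\in C^2(\R^d)$ satisfy, at every point,
\begin{equation}\label{eq:pert}
|f-\tilde f|\le\Delta,\qquad\|\nabla f-\nabla\tilde f\|\le\tau,\qquad\nabla^2\tilde f\preceq\nabla^2f+\tau I.
\end{equation}
These are the hypotheses of \cite[Theorem C.1]{GLR17}, including the one-sided bound on the Hessian. We keep $\sigma=1$ and $D\ge1$. Rescaling from a general $\sigma$ replaces $\tau$ by $\tau\max\{\sigma,\sigma^2\}$.

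\begin{thm}\label{thm:pert}
Under \eqref{eq:pert}, Algorithm 2 with suitable parameters samples from $p\propto e^{-f}$, with $L^1$ error at most $\ep$, in time polynomial in $1/\wm$, $D$, $d$, $1/\ep$, $e^\Delta$ and $\tau$.
\end{thm}

Only Lemma~\ref{lem:omega} needs a new argument, because \eqref{eq:pert} does not make $\nabla f$ globally Lipschitz. The drift is still locally Lipschitz with linear growth, so the facts of Section~\ref{sec:prelim} apply.

\begin{lem}\label{lem:omega2}
Let $B=d+1+\tau$. Under \eqref{eq:pert}, if $\eta\le1$ then $\omega\le12D^4B^2\eta+20\tau^2B\sqrt{d\eta}$.
\end{lem}

\begin{proof}
Fix $\beta\le1$ and $s\le\eta$. Put $V=\beta f$, $b=\nabla f-\nabla\tilde f$ and $G^2=\int\|\nabla V\|^2p_\beta$. Integration by parts gives
\[
G^2=\beta\int(\tr\nabla^2\tilde f)\,p_\beta+\beta\int\langle b,\nabla V\rangle\,p_\beta\le d+\tau G,
\]
so $G\le\sqrt d+\tau\le B$. As in Lemma~\ref{lem:omega}, it follows that
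\begin{equation}\label{eq:smoothpart}
\E\|\nabla\tilde f(X_s)-\nabla\tilde f(X_0)\|^2\le6D^4B^2\eta.
\end{equation}

To treat $b$, let $h\sim N(0,2sI)$ be independent of $X_0$. By Fact~\ref{f:girsanov} with second drift zero, the divergence of the law of $(X_0,X_s)$ from that of $(X_0,X_0+h)$ is at most $sB^2/4$. These laws are therefore within $B\sqrt\eta$ in $L^1$. Since $\|b\|\le\tau$,
\[
\E\|b(X_s)-b(X_0)\|^2\le4\tau^2B\sqrt\eta+2\tau\,\E\|b(X_0+h)-b(X_0)\|.
\]
The matrix $\nabla b+\tau I$ is positive semidefinite, so its norm is at most its trace. Hence $\|\nabla b\|_{\mathrm{op}}\le\dv b+(d+1)\tau$. For any fixed $y$, integration by parts gives
\[
\E\,(\dv b)(X_0+y)=\E\langle b(X_0+y),\nabla V(X_0)\rangle\le\tau B.
\]
(A smooth cutoff justifies this, since $b$ is bounded and $\dv b$ is bounded below.) So $\E\|\nabla b(X_0+y)\|_{\mathrm{op}}\le2\tau B$ for every $y$. Conditioning on $h$ and integrating along the segment from $0$ to $h$, we get
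\[
\E\|b(X_0+h)-b(X_0)\|\le2\tau B\,\E\|h\|\le2\tau B\sqrt{2d\eta}.
\]
Thus $\E\|b(X_s)-b(X_0)\|^2\le10\tau^2B\sqrt{d\eta}$. Combine this with \eqref{eq:smoothpart}, using $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pert}]
Adding a constant $c$ to $f$ multiplies every $e^{-\beta_kf}/\widehat Z_k$ by the same factor $e^{-\beta_1c}$, so it does not affect the samples. We may therefore assume $\tilde f\le f\le\tilde f+2\Delta$. In particular $f\ge0$, and \eqref{eq:sandwich} becomes
\[
e^{-2\Delta}\max_ic_i\gamma_i\le p_\beta\le\sum_ic_i\gamma_i.
\]
The proof of Lemma~\ref{lem:cover} then gives (a), (b) and (c) with the constants $n$ and $\wm$ replaced by $ne^{2\Delta}$ and $\wm e^{-2\Delta}$. Make the same replacement in the parameters.

The rest of the proof of Theorem~\ref{thm:main} uses the form of $f$ only through these three inequalities, the bound $f\ge0$, and the bound $\omega\le\delta^2/(M^2tT)$ needed in \eqref{eq:joint}. By Lemma~\ref{lem:omega2}, the last of these holds for a step size $\eta$ that is inverse polynomial in the stated quantities.
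\end{proof}

\end{document}
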